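# The Price of Qubit Reuse: A Tight Tradeoff Between Width and Non-Clifford Gates in Quantum State Moment Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** With qubit reuse, the moments $\operatorname{Tr}(\rho^2),\dots,\operatorname{Tr}(\rho^k)$ of an $m$-qubit state can be estimated on $2m+1$ qubits with $(k-1)m$ Fredkin gates per run. We show that these two resources trade against each other and determine the rate. For $2m+1\le W\le km$, a circuit on $W$ qubits with feedforward produces an unbiased $\pm1$ estimate of $\operatorname{Tr}(\rho^k)$ from $O(km^2/W)$ Toffoli gates. For $W\le m\sqrt k$, the same order of cost yields all moments up to $k$ in one run. On $O(m\sqrt k)$ qubits, fewer than $2m\sqrt k$ Toffoli gates suffice for all of them, with no change in sample complexity. Conversely, for $W\le 3km/4$, every unbiased estimator of $\operatorname{Tr}(\rho^k)$ needs $\Omega(km^2/W)$ non-Clifford gates of at most three qubits, provided its number of copies and its second moment are at most $2^{cm^2/W}$ for a small constant $c$. The known linear gate count is therefore optimal at its width, and any constant number of registers forces it. We also treat possibly biased protocols that reach accuracy $\varepsilon$ by repeating short runs. When $k\le1/\varepsilon\le2^{cm}$, the same per-run tradeoff holds with $k$ replaced by $\kappa=\Theta(\min\{k,\log(1/\varepsilon)/\log\log(1/\varepsilon)\})$, for widths up to $3\kappa m/4$.

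## I. Introduction

The moments $\operatorname{Tr}(\rho^k)$ determine the integer Rényi entropies, and their weighted forms $\operatorname{Tr}(O\rho^k)$ underlie virtual cooling and virtual distillation [1, 2]. The generalized SWAP test [3] measures one moment by applying a controlled cyclic shift to $k$ copies of $\rho$. For an $m$-qubit state it uses $km+1$ qubits and $(k-1)m$ Fredkin gates.

Several of these costs have since been reduced or shown to be necessary. Qubit reset lowers the width to $2m+1$ [4], and a GHZ control makes the depth constant [5]. Chen, Wang, Yu and Zhang [6] estimated all moments up to order $k$ from $O(k\log k/\varepsilon^2)$ copies and proved that $\Omega(k/\varepsilon^2)$ are needed. Shi, Jiang, Wu, Xie, Yao and Wang [7] reached that upper bound with one circuit on $2m+1$ qubits. Limits on quantum memory and on joint measurements are also known [8–10], in models where gates are free.

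The number of controlled swaps is the same order in all of these circuits. It accounts for all of their non-Clifford gates, which are costly in a fault-tolerant implementation. Kim and Laakkonen [11] showed that the coherent controlled shift requires $\Omega(km)$ Toffoli gates. An estimator discards its copies, however, so it need not implement that unitary. For $k=2$, Bell measurements avoid non-Clifford gates altogether [12]. Low-cost replacements are also known for Hadamard tests of Clifford unitaries that square to a Pauli operator, up to a phase [13].

In this work we ask whether the gate count of Ref. [7] can be reduced, and find that the answer depends on the width. Our results are as follows.

- **Construction.** With $q+1$ registers and one control qubit, $m\lceil(k-1)/q\rceil$ Toffoli gates suffice for $\operatorname{Tr}(\rho^k)$, and $m(\lceil k/q\rceil+q-2)$ suffice for all moments up to $k$ at once. Each run uses $k$ copies and has unbiased $\pm1$ outputs. The case $q=1$ is the circuit of Ref. [7].

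- **Lower bound.** On $W\le3km/4$ qubits, an unbiased estimator of $\operatorname{Tr}(\rho^k)$ needs $\Omega(km^2/W)$ non-Clifford gates, unless its number of copies or its second moment is exponential in $m^2/W$. The circuit may be fully adaptive and may combine its copies in any order.

- **Finite accuracy.** For protocols made of short runs with arbitrary classical post-processing, the order $k$ is replaced by an effective order $\kappa$ that depends on $\varepsilon$. Under the conditions of Theorem 4, too few gates per run forces $2^{\Omega(m)}$ copies, while a constant factor more gates allows $\operatorname{poly}(1/\varepsilon)$ copies.

To our knowledge, these are the first estimators of general moments with $o(km)$ non-Clifford gates per run and bounded outputs, and the first lower bound that ties this count to the width.

## II. Preliminaries

We first fix the circuit model and then describe the chain of controlled shifts on which the construction is based. Throughout, $d=2^m$, logarithms are binary, and $P_\pi$ permutes the copies according to $\pi\in S_n$.

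### A. Circuits with qubit reuse

A **$(W,n,t)$-circuit** is a finite decision tree of operations on $W\ge m$ qubits, initially in $|0\rangle$. The allowed operations are:

1. Clifford gates, computational-basis measurements, resets and classical coin tosses;
2. *loads*, which reset $m$ qubits and replace them with a fresh copy of $\rho$;
3. *non-Clifford gates*, meaning arbitrary unitaries on at most three qubits.

Each operation may depend on the whole classical record. Every path of the tree contains at most $n$ loads and at most $t$ non-Clifford gates. Toffoli, Fredkin and $T$ gates, arbitrary rotations, and preparations of magic states on at most three qubits each count as one gate.

By appending unused loads, we may assume that every path has exactly $n$. The circuit then defines a POVM $\{E_h\}$ on $(\mathbb C^d)^{\otimes n}$, where $h$ is the record and the copies are numbered in order of loading.

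### B. Chains of controlled shifts

Let one register serve as a memory. A **block of size $q$** loads $q$ copies and prepares a control qubit in $|+\rangle$. It applies the controlled cyclic shift to the memory and the $q$ loaded registers, and then discards the latter. Finally, it measures the control in the $X$ basis with outcome $x=\pm1$.

If $C$ denotes the shift, the Kraus operators before discarding are $(I\pm C)/2$. Summing over $x$, first without and then with the weight $x$, gives the following maps on the memory:

$$
\Phi^0_q(\sigma)=\tfrac12\bigl(\sigma+\operatorname{Tr}(\sigma)\rho\bigr),\qquad
\Phi^1_q(\sigma)=\tfrac12\bigl(\rho^q\sigma+\sigma\rho^q\bigr).
\tag{1}
$$

The first map fixes $\rho$ and preserves the trace. The second sends $\rho^a$ to $\rho^{a+q}$. Hence, if the memory starts in $\rho$ and we run blocks of sizes $q_1,q_2,\dots$, every interval of consecutive outcomes satisfies

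$$
\mathbb E[x_ax_{a+1}\cdots x_b]=\operatorname{Tr}\bigl(\rho^{\,1+q_a+\dots+q_b}\bigr).
\tag{2}
$$

Ref. [7] uses this identity with $k-1$ blocks of size one.

## III. Main Results

### A. Fewer non-Clifford gates from more registers

Implemented with Fredkin gates, a block of size $q$ costs $qm$ of them. We show that $m$ Toffoli gates suffice for every $q$.

The reason is that the discarded registers may be measured. In suitable binary coordinates, the shift is a triangular map times a single CNOT on each qubit position. The measured coordinates can be read in order, so the triangular part needs only classically controlled CNOTs. This replacement of quantum by classical control follows Griffiths and Niu [14]. Normal forms of binary matrices were used for coherent controlled circuits in Ref. [11].

**Theorem 1** (Moment estimation with few Toffoli gates). *Let $1\le q\le k-1$. There are circuits on $(q+1)m+1$ qubits that use $k$ copies of $\rho$, $O(km\log(q+1))$ Clifford gates, and*

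*(a) at most $m\lceil(k-1)/q\rceil$ Toffoli gates, to output $y\in\{\pm1\}$ with $\mathbb E\,y=\operatorname{Tr}(\rho^k)$;*

*(b) at most $m(\lceil k/q\rceil+q-2)$ Toffoli gates, to output $y_2,\dots,y_k\in\{\pm1\}$ with $\mathbb E\,y_j=\operatorname{Tr}(\rho^j)$ for every $j$.*

*Repeating (b) estimates all of these moments within $\varepsilon$, with probability at least $2/3$, from $O(k\log k/\varepsilon^2)$ copies.*

The proof is in Appendix A.1. For part (b), Eq. (2) requires every integer up to $k-1$ to be a sum of consecutive block sizes. This is the classical sparse-ruler problem [15], and Algorithm 1 uses its simplest solution. Taking $q=\lceil\sqrt k\rceil$ for $k\ge3$ gives fewer than $2m\sqrt k$ Toffoli gates.

> **Algorithm 1: one run of simultaneous moment estimation.**
> 1. Write $k-q=sq+e$ with $0\le e<q$. Load $\rho$ into the memory.
> 2. Run $q-1$ blocks of size 1.
> 3. Run $s$ blocks of size $q$, followed by one block of size $e$ if $e>0$.
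> 4. For each $j=2,\dots,k$, choose a suffix of the blocks in step 2 and a prefix of the blocks in step 3 whose sizes total $j-1$. Output the product $y_j$ of their outcomes.

### B. A matching lower bound

**Theorem 2** (Non-Clifford cost at bounded width). *Let $m\le W\le3km/4$ and $n\ge k$. Suppose a $(W,n,t)$-circuit outputs a real number $y$ with $\mathbb E\,y=\operatorname{Tr}(\rho^k)$ for every $m$-qubit state. Let $V=\mathbb E\,y^2$ when $\rho=I/d$. Then*

$$
t\ \ge\ \frac{km^2}{1792\,W}-\frac k4\log n-\frac18\log V .
$$

The proof is in Appendices A.2 and A.3. It bounds the sensitivity of any narrow circuit to any permutation with a long cycle. A stabilizer circuit measures the copies one Pauli operator at a time. Each measurement halves the expected overlap with the permuted record, unless the permutation maps the new Pauli operator to itself modulo earlier ones. A halving estimate of this kind appears in Ref. [16], in the discrimination of magic-free states.

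The new step is to count the halvings under a width constraint. A narrow circuit must measure most of the early copies before the later ones arrive. A long cycle keeps carrying operators from early copies to later ones, whatever order it visits them in. This conflict forces $\Omega(km^2/W)$ halvings, and each non-Clifford gate can compensate for only a constant number.

**Corollary 3** (Tight tradeoff). *Let $2m+1\le W\le3km/4$ and $k\le 2^{cm^2/W}$, where $c=1/2000$. Among unbiased estimators of $\operatorname{Tr}(\rho^k)$ on $W$ qubits with $n,V\le2^{cm^2/W}$, the minimum number of non-Clifford gates is*

$$
\Theta\bigl(km^2/W\bigr).
$$

*If also $W\le m\sqrt k$, the same holds for estimating $\operatorname{Tr}(\rho^2),\dots,\operatorname{Tr}(\rho^k)$ in a single run.*

At $W=2m+1$, the corollary covers every $k\ge3$ once $m$ exceeds a constant multiple of $\log k$. Thus the circuit of Ref. [7] is optimal at its width up to a constant factor, even against circuits that estimate only its last moment. Table I compares the resources.

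**Table I.** Resources per run. The last row is subject to the conditions of Corollary 3.

| Method | Qubits | Non-Clifford gates | Moments |
|---|---|---|---|
| Generalized SWAP test [3] | $km+1$ | $(k-1)m$ | one |
| SWAP test with reset [4] | $2m+1$ | $(k-1)m$ | one |
| Shi et al. [7] | $2m+1$ | $(k-1)m$ | all |
| Theorem 1(a) | $(q+1)m+1$ | $m\lceil(k-1)/q\rceil$ | one |
| Theorem 1(b) | $(q+1)m+1$ | $m(\lceil k/q\rceil+q-2)$ | all |
| Theorem 2 | $W$ | $\Omega(km^2/W)$ | one or all |

### C. The tradeoff at finite accuracy

If bias is allowed, high moments can be extrapolated from low ones [17], so the cost must depend on the accuracy. Define

$$
\kappa=\max\{j\le k:(2j)^{-j}\ge\varepsilon\}
=\Theta\Bigl(\min\Bigl\{k,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Bigr\}\Bigr).
$$

A **protocol** runs $R$ circuits in sequence and post-processes their records arbitrarily. Each circuit may depend on the earlier records, but no quantum system is kept between runs. The protocol *succeeds* if, for every $\rho$, it estimates all of $\operatorname{Tr}(\rho^2),\dots,\operatorname{Tr}(\rho^k)$ within $\varepsilon$ with probability at least $2/3$.

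**Theorem 4** (Per-run cost at accuracy $\varepsilon$). *There is an absolute constant $C_0$ such that the following holds. Let $m\ge C_0\log(1/\varepsilon)$ and $2m+1\le W\le3\kappa m/4$, and put $F=\kappa m^2/(112W)$.*

*(a) A successful protocol made of $(W,n,t)$-circuits with $t\le F/64$ and $n\log n\le F/8$ has $Rn\ge2^{m/336}/10$.*

*(b) If $k\le1/\varepsilon$, there is a successful protocol with $\operatorname{poly}(1/\varepsilon)$ copies in total, made of $(W,n,t)$-circuits with $n=O(\kappa)$ and $t=O(\kappa m^2/W)$.*

The proof is in Appendix B. For large $C_0$, the runs in (b) satisfy the length restriction in (a). A constant-factor change in $t$ therefore moves the sample complexity from exponential in $m$ to independent of $m$.

## IV. Resource Evaluation

The following are exact counts from Theorem 1; we report no simulations or experiments.

### A. Gate counts

For $k=9$ and $q=3$, Algorithm 1 uses blocks of sizes $1,1,3,3$. The eight outputs $y_2,\dots,y_9$ are

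$$
x_2,\quad x_1x_2,\quad x_3,\quad x_2x_3,\quad x_1x_2x_3,\quad x_3x_4,\quad x_2x_3x_4,\quad x_1x_2x_3x_4 .
$$

This takes $4m$ Toffoli gates in place of $8m$. For $k=100$, all moments cost $99m$ gates with two registers, $50m$ with three, $27m$ with five, and $18m$ with eleven. The savings require feedforward within each block.

### B. Quantum virtual cooling

Let $O$ be a Pauli string. Between steps 2 and 3 of Algorithm 1, measure $O$ on the memory without destroying it, and multiply every $y_j$ by the outcome. This uses only the control qubit and Clifford gates.

The measurement inserts the map $\sigma\mapsto(O\sigma+\sigma O)/2$ into the composition of the maps (1). Every interval chosen in step 4 touches the point of insertion. Since $\operatorname{Tr}[\rho^a\Phi^1_q(\sigma)]=\operatorname{Tr}[\rho^{a+q}\sigma]$, the new outputs have means $\operatorname{Tr}(O\rho^j)$. The numerators of the cooled values $\operatorname{Tr}(O\rho^j)/\operatorname{Tr}(\rho^j)$, for all $j\le k$, thus cost the same number of Toffoli gates per run as the denominators.

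## V. Conclusions and discussions

In the range of Corollary 3, the number of registers times the number of non-Clifford gates is $\Theta(km)$. The two-register circuit of Ref. [7] is one end of this tradeoff. Its gate count cannot be improved by more than a constant factor at that width, but it falls by a factor of order $\sqrt k$ when about $\sqrt k$ registers are available.

The lower bounds are asymptotic, and their constants are too weak to constrain small devices. They count gates per run, and we have not determined the optimal total over all runs. We also leave open whether Theorem 4(a) holds without the restriction on $n$.

For simultaneous estimation with $W\gg m\sqrt k$, our bounds do not match. A chain of $B$ blocks has only $B(B+1)/2$ intervals, so Eq. (2) alone cannot go below order $\sqrt k$ blocks. Whether another architecture can do so with bounded unbiased outputs is an open question.

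---

## Appendix A: Details of proof techniques

### 1. Proof of Theorem 1

**Lemma S1.** *Consider the instrument that applies a controlled cyclic shift to registers $0,\dots,q$ and then measures registers $1,\dots,q$ in the computational basis. It can be implemented exactly, without extra qubits, using at most $m$ Toffoli gates, $O(mq\log(q+1))$ Clifford gates, and measurements with feedforward.*

**Proof.** All gates below preserve the computational basis of the control $c$, so we may treat the $m$ qubit positions separately. At one position the data are bits $\xi_0,\dots,\xi_q$, and the shift is $(C\xi)_i=\xi_{i+1\bmod(q+1)}$.

*Coordinates.* Identify a polynomial $\sum_{i=0}^q a_iu^i$ over $\mathbb F_2$ with the functional $\sum_ia_i\xi_i$. Composition with $C$ is multiplication by $u$ modulo $u^{q+1}+1$. Use the coordinates $v_0,\dots,v_q$ given by

$$
\varphi_0=1+u+\dots+u^q,\qquad \varphi_i=u(1+u)^{q-i}\quad(1\le i\le q).
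$$

The polynomials $\varphi_1,\dots,\varphi_q$ form a basis of $\operatorname{span}\{u,\dots,u^q\}$, and $\varphi_0$ completes it. Passing to these coordinates takes one parity computation and one binary Pascal transform, which is the in-place subset-sum transform. This uses $O(q\log(q+1))$ CNOTs.

We have $u\varphi_0=\varphi_0$, and $u\varphi_i=\varphi_i+\varphi_{i-1}$ for $i\ge2$. So in these coordinates $C$ differs in at most one row from the map

$$
U:\quad v_0\mapsto v_0,\qquad v_1\mapsto v_1,\qquad v_i\mapsto v_i+v_{i-1}\quad(i\ge2).
$$

*The Toffoli gate.* It follows that $U^{-1}C=I+\alpha\beta^{\mathsf T}$ for some vectors $\alpha,\beta$. Invertibility gives $\beta^{\mathsf T}\alpha=0$. Such a map is either the identity or a single CNOT conjugated by $O(q)$ CNOTs. Its controlled version costs at most one Toffoli gate. Apply it, and again write $v$ for the resulting coordinates.

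*The triangular part.* It remains to apply controlled-$U$ and measure coordinates $1,\dots,q$. The outcomes would be $z_1=v_1$ and $z_i=v_i+cv_{i-1}$. By telescoping,

$$
z_i=v_i+c\,(z_1+\dots+z_{i-1}).
$$

We therefore measure the qubits in order. Before measuring qubit $i$, we apply a CNOT from the control to it if the earlier outcomes have odd parity. For every outcome string, this has the same Kraus operator as controlled-$U$ followed by the measurement.

The outcomes determine bits $1,\dots,q$ of $C^c\xi$. The remaining qubit holds the parity of all bits of $C^c\xi$, so a classically controlled $X$ turns it into bit $0$. ∎

**Proof of Theorem 1.** By Lemma S1, every block of size at most $q$ costs at most $m$ Toffoli gates and fits on $(q+1)m+1$ qubits.

For (a), split $k-1$ into $\lceil(k-1)/q\rceil$ block sizes of at most $q$. Output the product of all outcomes and apply Eq. (2).

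For (b), Algorithm 1 has $q-1+\lceil(k-q)/q\rceil=\lceil k/q\rceil+q-2$ blocks, of total size $k-1$. A suffix of step 2 can have any size in $\{0,\dots,q-1\}$. Adding between $0$ and $s$ blocks of size $q$ gives every total up to $sq+q-1$. Adding all blocks of step 3 gives every total from $sq+e$ to $sq+e+q-1=k-1$. So step 4 is possible, and Eq. (2) gives the means.

Finally, Hoeffding's inequality and a union bound show that $\lceil2\ln(6k)/\varepsilon^2\rceil$ runs suffice. ∎

### 2. Narrow circuits are insensitive to long cycles

**Proposition S2.** *Let $\pi\in S_n$ have a cycle of length $k$, and let $m\le W\le3km/4$. Put $F=km^2/(112W)$. The POVM of any $(W,n,t)$-circuit satisfies*

$$
\frac1{d^n}\sum_h\bigl|\operatorname{Tr}(E_hP_\pi)\bigr|\le2^{8t-F/2}.
\tag{S1}
$$

**Proof.** Steps 1–4 treat $t=0$, and Step 5 treats general $t$. Write $P=P_\pi$. Label Pauli operators on the $n$ copies, up to phase, by vectors $a\in(\mathbb F_2^{2m})^n$. Conjugation by $P$ acts on labels by the coordinate permutation $S$ that moves component $x$ to position $\pi(x)$.

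**Step 1: reduction to commuting Pauli measurements.** This is a version of Pauli-based computation [18] that keeps track of the width.

Implement each reset as a measurement followed by a conditional $X$, and measure all qubits at the end. This refines the POVM and can only increase the left side of (S1). Replace each copy by one half of a maximally entangled state, and call the other half its *reference*. Let $\sigma_h$ be the state of all $n$ references given the record $h$. For a complete record, $E_h^{\mathsf T}/d^n=\Pr[h]\,\sigma_h$. Since $P^{\mathsf T}=P^\dagger$, the left side of (S1) equals $\mathbb E|\operatorname{Tr}(\sigma_hP)|$.

At every stage, the working qubits and the references of the loaded copies are in a pure stabilizer state. The other references are maximally mixed. Hence $\sigma_h=\Pi/\operatorname{Tr}\Pi$ for a stabilizer projector $\Pi$, whose labels form an isotropic subspace.

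Only measurements with random outcomes can change $\Pi$. Such a measurement, of a Pauli operator $M$, has a uniform outcome. The new global stabilizer group is generated by $\pm M$ and the old stabilizers that commute with $M$. A new stabilizer supported on the references appears exactly when the old group contains some $Q\otimes M$ with $Q$ on the references. All such $Q$ lie in one coset of the old reference group. In this case

$$
\Pi\ \longmapsto\ \Pi_\pm=\Pi(I\pm Q)/2
$$

with a uniform sign, where $Q$ is fixed before the outcome. We call this a *refinement*.

The final $\sigma_h$ is pure. So along each path the label spaces form a complete flag

$$
0=L_0\subset L_1\subset\dots\subset L_{mn}=L,\qquad\dim L_i=i .
$$

For $j<n$, let $L^{(j)}$ be the member of this flag reached just before copy $j+1$ enters, after its register has been reset. Put $L^{(n)}=L$. Then $L^{(j)}$ is supported on the first $j$ copies. Their references have entropy $jm-\dim L^{(j)}$, and they are purified by at most $W-m$ qubits. Thus $\dim L^{(j)}\ge jm-(W-m)$.

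For $X\subseteq\{1,\dots,j\}$, consider the restriction of $L^{(j)}$ to the components in $X$. Its kernel is isotropic and supported on $j-|X|$ copies, so it has dimension at most $(j-|X|)m$. Therefore

$$
\dim\bigl(L^{(j)}|_X\bigr)\ge m|X|-(W-m).
\tag{S2}
$$

**Step 2: a supermartingale.** Let primes denote conjugation by $P$, and set

$$
g=\frac{\operatorname{Tr}(\Pi\Pi')}{\operatorname{Tr}\Pi}.
$$

Initially $g=1$, and at the end $g=|\operatorname{Tr}(\sigma_hP)|^2$. After a refinement, the conditional mean of $g$ is

$$
\frac{\operatorname{Tr}(\Pi_+\Pi_+')+\operatorname{Tr}(\Pi_-\Pi_-')}{\operatorname{Tr}\Pi}
=\frac{\operatorname{Tr}(\Pi\Pi')+\operatorname{Tr}(\Pi Q\,\Pi'Q')}{2\operatorname{Tr}\Pi}.
\tag{S3}
$$

The left side is at most $g$, since the omitted terms $\operatorname{Tr}(\Pi_\pm\Pi'_\mp)$ are nonnegative.

Call the $i$-th refinement *free* if the coset $L_i\setminus L_{i-1}$ intersects its image under $S$, and *costly* otherwise. Its type is fixed before its outcome. The operator $\Pi Q$ is a combination of Pauli operators with labels in this coset, and $\Pi'Q'$ has labels in the image. In a costly refinement they are orthogonal, so (S3) equals $g/2$.

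Let $f$ count the costly refinements so far. Then $2^fg$ is a supermartingale, and at the end

$$
\mathbb E\bigl[2^f\,|\operatorname{Tr}(\sigma_hP)|^2\bigr]\le1 .
\tag{S4}
$$

By Cauchy–Schwarz, the case $t=0$ follows once we show that $f\ge F$ on every complete path.

**Step 3: the permutation nearly preserves the flag.** Fix a complete path. Choose $a_i\in L_i\setminus L_{i-1}$ for each $i$, with $Sa_i\in L_i\setminus L_{i-1}$ if refinement $i$ is free. These vectors form a basis of $L$. Define $T:L\to L$ by $Ta_i=Sa_i$ for free $i$ and $Ta_i=a_i$ for costly $i$.

The map $T$ is triangular with unit diagonal, so $T$ and $T^{-1}$ preserve every $L_i$. It agrees with $S$ on the span $D$ of the free $a_i$, which has codimension $f$ in $L$.

For integers $\ell_1,\ell_2\ge0$, put

$$
D_{\ell_1,\ell_2}=\bigcap_{i=-\ell_1}^{\ell_2-1}T^{-i}D,\qquad
\operatorname{codim}D_{\ell_1,\ell_2}\le(\ell_1+\ell_2)f .
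\tag{S5}
$$

On this subspace, $S^i=T^i$ for $-\ell_1\le i\le\ell_2$. If also $a\in L^{(j)}$, then $S^ia\in L^{(j)}$, which is supported on the first $j$ copies. We conclude that

$$
a\in D_{\ell_1,\ell_2}\cap L^{(j)},\quad \pi^i(x)>j\ \text{ for some }-\ell_1\le i\le\ell_2
\quad\Longrightarrow\quad a_x=0 .
\tag{S6}
$$

**Step 4: counting costly refinements.** Let $\gamma$ be the set of copies on the $k$-cycle.

*Case $k<14W/m$.* Let $x^*=\max\gamma$, $j=x^*-1$ and $X=\gamma\setminus\{x^*\}$. Every point of $X$ reaches $x^*$ within $k-1$ applications of $\pi$. By (S6), the space $D_{0,k-1}\cap L^{(j)}$ vanishes on $X$. Equations (S2) and (S5) now give

$$
(k-1)f\ge m(k-1)-(W-m)=km-W\ge km/4 .
$$

Hence $f\ge m/4\ge F$.

*Case $k\ge14W/m$.* Let $b=\lceil6W/m\rceil$, so that $b\le7W/m\le k/2$. Partition $\{1,\dots,n\}$ into consecutive intervals $I_1,\dots,I_r$, each containing at most $b$ points of $\gamma$, with

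$$
r=\lceil k/b\rceil\le 3k/(2b).
$$

Put $\ell=2b-1$. Let $X$ be the set of $x\in\gamma$ such that $\pi^i(x)$ lies in a later interval than $x$ for some $|i|\le\ell$.

Consider any $2b$ consecutive points along the cycle. If two of them are outside $X$, neither lies in a later interval than the other, so they lie in the same interval. At most $b$ of these $2b$ points are therefore outside $X$. Averaging over the $k$ starting points gives $|X|\ge k/2$.

Write $\tilde D=D_{\ell,\ell}$, $K_0=0$ and $K_s=L^{(\max I_s)}$. The space $K_{s-1}$ vanishes on $I_s$. By (S6), the space $\tilde D\cap K_s$ vanishes on $X\cap I_s$. Restricting to $X\cap I_s$ and using (S2), we obtain

$$
\dim\frac{K_s}{(\tilde D\cap K_s)+K_{s-1}}\ge m|X\cap I_s|-W .
$$

The left side equals

$$
\bigl(\dim K_s-\dim(\tilde D\cap K_s)\bigr)-\bigl(\dim K_{s-1}-\dim(\tilde D\cap K_{s-1})\bigr),
$$

so its sum over $s$ is $\operatorname{codim}\tilde D$. By (S5),

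$$
4bf\ \ge\ \operatorname{codim}\tilde D\ \ge\ \frac{mk}2-\frac{3k}{2b}W\ \ge\ \frac{mk}4 .
$$

Thus $f\ge mk/(16b)\ge F$. This proves (S1) for $t=0$.

**Step 5: non-Clifford gates.** We use a quasiprobability expansion, as in Ref. [19], in a form that adds no qubits.

A three-qubit unitary has a Pauli expansion $\sum_Au_AA$ with $\sum_A|u_A|^2=1$, so $\sum_A|u_A|\le8$. Its action on an operator $\omega$ is $\sum_{A,B}u_A\bar u_B\,A\omega B$, and

$$
A\omega B=\sum_{\zeta\in\{\pm1,\pm\mathrm i\}}\zeta\,\frac{A+\zeta B}2\;\omega\;\Bigl(\frac{A+\zeta B}2\Bigr)^\dagger .
$$

If $\zeta AB$ is Hermitian, then $(A+\zeta B)/2$ is $A$ times a projector of a Pauli measurement. Otherwise it is $2^{-1/2}$ times a Clifford unitary. The gate is therefore a linear combination of branches of stabilizer operations on the same three qubits. The absolute values of the coefficients sum to at most $4\cdot8^2=2^8$.

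Replace each non-Clifford gate by a random term, chosen with probability proportional to the absolute value of its coefficient. Attach a weight equal to the coefficient divided by that probability, or zero if the Pauli measurement gives the other outcome. This yields a $(W,n,0)$-circuit with a POVM $\{E'_{h'}\}$ such that

$$
E_h=\sum_{h'\text{ extending }h}w(h')E'_{h'},\qquad|w(h')|\le2^{8t}.
$$

The triangle inequality and the case $t=0$ give (S1). ∎

### 3. Proofs of Theorem 2 and Corollary 3

**Proof of Theorem 2.** Let $Y=\sum_hy_hE_h$, and fix a $k$-cycle $\pi_0\in S_n$. Unbiasedness says that $\operatorname{Tr}[(Y-P_{\pi_0})\rho^{\otimes n}]=0$ for all $\rho$.

The operators $\rho^{\otimes n}$ span the permutation-invariant operators. These include $K=\sum_\pi P_\pi$, where the sum runs over the at most $n^k$ permutations conjugate to $\pi_0$. Hence

$$
\operatorname{Tr}(YK)=\operatorname{Tr}(P_{\pi_0}K)\ge d^n,
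$$

because every term on the right is positive and $\pi=\pi_0^{-1}$ contributes $d^n$.

For each $\pi$ in the sum, put $c_h=|\operatorname{Tr}(E_hP_\pi)|/d^n$. Then $c_h\le\operatorname{Tr}(E_h)/d^n$, which is the probability of $h$ on the input $I/d$. Cauchy–Schwarz and Proposition S2 give

$$
\frac{|\operatorname{Tr}(YP_\pi)|}{d^n}\le\Bigl(\sum_hy_h^2c_h\Bigr)^{1/2}\Bigl(\sum_hc_h\Bigr)^{1/2}\le\bigl(V\,2^{8t-F/2}\bigr)^{1/2}.
$$

Therefore $1\le n^{2k}\,V\,2^{8t-F/2}$. Taking logarithms proves the theorem. ∎

**Proof of Corollary 3.** If necessary, pad the circuit to $n\ge k$ loads. The two subtracted terms in Theorem 2 total at most $3ckm^2/(8W)$, which is less than half of the leading term. This gives the lower bound for both tasks.

For the upper bounds, take $q=\lfloor(W-1)/m\rfloor-1$, so that $W/(3m)\le q\le W/m$. Theorem 1(a) uses at most $m+3km^2/W\le4km^2/W$ gates. If $W\le m\sqrt k$, then $q\le k/q$, and Theorem 1(b) uses at most $2km/q\le6km^2/W$ gates. Both circuits have $n=k$ and $V=1$. ∎

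## Appendix B: Additional proofs

### 1. Proof of Theorem 4(a)

The pair of spectra below, and the reduction from many runs to one, follow the approach of Ye, Liu and Deng [9]. We use a Gaussian version of the reduction.

The hypotheses imply $\kappa\ge3$ and $F\ge m/84$. Put $N=Rn$. We may assume $N\le\sqrt d/10$, since otherwise the conclusion holds.

**Two spectra.** For $\theta\in\{0,\pi\}$, define

$$
\lambda_i^\theta=\frac1\kappa\Bigl(1+\cos\frac{\theta+2\pi i}\kappa\Bigr),\qquad i=0,\dots,\kappa-1,
$$

and write $p_j(\lambda)=\sum_i\lambda_i^j$. Expanding the cosines in exponentials shows three facts. Both vectors have $p_1=1$. They have the same $p_j$ for all $j<\kappa$. Their values of $p_\kappa$ differ by $4\kappa(2\kappa)^{-\kappa}>4\varepsilon$.

**Random states.** Let $\lambda$ be either vector. Let $G$ be a $d\times\kappa$ matrix of independent centered complex Gaussians with $\mathbb E|G_{xi}|^2=\lambda_i/d$. Put $\tau=\operatorname{Tr}(GG^\dagger)$. Wick's formula gives

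$$
\Omega_n(\lambda):=\mathbb E\,(GG^\dagger)^{\otimes n}=d^{-n}\sum_{\pi\in S_n}p_\pi(\lambda)P_\pi ,
\tag{S7}
$$

where $p_\pi$ is the product of $p_{|\gamma|}$ over the cycles $\gamma$ of $\pi$. Since $0\le p_\pi\le1$,

$$
1\le Z_n:=\mathbb E\,\tau^n\le\prod_{i<n}(1+i/d)\le e^{n^2/(2d)} .
$$

Draw $G$ from its Gaussian law reweighted by $\tau^N/Z_N$, and give the protocol copies of $\rho=GG^\dagger/\tau$. Let $\mathcal P_\lambda$ be the law of its full record.

**The protocol separates the two laws.** Under the unweighted law, $\mathbb E\|G^\dagger G-\operatorname{diag}\lambda\|_2^2=1/d$. Also,

$$
|\operatorname{Tr}(\rho^\kappa)-p_\kappa(\lambda)|
\le\kappa\,\|G^\dagger G/\tau-\operatorname{diag}\lambda\|_1
\le2\kappa^{3/2}\,\|G^\dagger G-\operatorname{diag}\lambda\|_2 .
$$

The left side thus exceeds $\varepsilon$ with probability at most $4\kappa^3/(d\varepsilon^2)$. By Cauchy–Schwarz, the reweighted probability is at most $(4\kappa^3Z_{2N}/(d\varepsilon^2))^{1/2}$. This is at most $0.01$ when $C_0$ is large.

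So with probability at least $2/3-0.01$, the estimate of the $\kappa$-th moment lies within $2\varepsilon$ of $p_\kappa(\lambda)$. These events are disjoint for the two spectra. Hence

$$
d_{\rm TV}(\mathcal P_{\lambda^0},\mathcal P_{\lambda^\pi})\ge0.31 .
\tag{S8}
$$

**Decoupling the runs.** We use Bombieri's inequality [20] in the following form. If $f_1,f_2$ are homogeneous holomorphic polynomials in independent standard complex Gaussians, then

$$
\mathbb E|f_1f_2|^2\ge\mathbb E|f_1|^2\,\mathbb E|f_2|^2 .
$$

A full record has a POVM element $E^{(1)}\otimes\dots\otimes E^{(R)}$, even when the runs are chosen adaptively. Each factor

$$
\operatorname{Tr}\bigl[E^{(r)}(GG^\dagger)^{\otimes n}\bigr]=\bigl\|(E^{(r)})^{1/2}G^{\otimes n}\bigr\|_2^2
$$

is a sum of squared moduli of homogeneous holomorphic polynomials. Therefore

$$
\mathcal P_\lambda(\text{record})
=\frac1{Z_N}\,\mathbb E\prod_r\operatorname{Tr}\bigl[E^{(r)}(GG^\dagger)^{\otimes n}\bigr]
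\ge\frac1{Z_N}\prod_r\operatorname{Tr}\bigl[E^{(r)}\Omega_n(\lambda)\bigr]
\ge\frac{\mathcal Q_\lambda(\text{record})}{Z_N}.
$$

Here $\mathcal Q_\lambda$ is the law of the record when each run independently receives the state $\Omega_n(\lambda)/Z_n$. It follows that

$$
d_{\rm TV}(\mathcal P_\lambda,\mathcal Q_\lambda)\le1-1/Z_N\le N^2/(2d)\le0.005 .
$$

**One run.** In (S7), the coefficients for the two spectra differ only if $\pi$ has a cycle of length at least $\kappa$, and then by at most $1$. Proposition S2 gives, for each run,

$$
\sum_h\bigl|\operatorname{Tr}\bigl[E_h\bigl(\Omega_n(\lambda^0)-\Omega_n(\lambda^\pi)\bigr)\bigr]\bigr|\le n!\,2^{8t-F/2}\le2^{-F/4}.
$$

Both operators have trace at least one, so normalizing them at most doubles this sum. The total variation distance in one run is thus at most $2^{-F/4}$. Coupling the runs in turn gives $d_{\rm TV}(\mathcal Q_{\lambda^0},\mathcal Q_{\lambda^\pi})\le R\,2^{-F/4}$.

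Comparing with (S8), we obtain $R\ge0.3\cdot2^{F/4}\ge0.3\cdot2^{m/336}$. ∎

### 2. Proof of Theorem 4(b)

We use Newton's identities to extrapolate, as in Ref. [17], and include the stability bound that we need.

**Lemma S3.** *If two states have moments $p_j$ and $\tilde p_j$ that agree within $\eta$ for all $j\le s$, then for all $j\le k$,*

$$
|p_j-\tilde p_j|\le41k^2s^2\eta+30k^2/s!\,.
$$

**Proof.** For the first state, write $A(z)=\det(I-z\rho)=\sum_j(-1)^ja_jz^j$, so that $0\le a_j\le1/j!$. Define $\tilde A$ and $\tilde a_j$ likewise, and put $\delta_j=|a_j-\tilde a_j|$.

Newton's identities give $j\delta_j\le\sum_{i<j}\delta_i+e\eta$ for $j\le s$. Since $\delta_0=0$, induction gives $\delta_j\le e\eta$ in this range. For $j>s$ we use $\delta_j\le1/j!$. On the unit disc, therefore,

$$
|A-\tilde A|,\ |A'-\tilde A'|\le\Delta:=es^2\eta+2/s!\,,\qquad|A|,\ |A'|\le e .
$$

On the circle $|z|=1-1/k$, both $|A|$ and $|\tilde A|$ are at least $1-|z|=1/k$. Hence $|A'/A-\tilde A'/\tilde A|\le2ek^2\Delta$ there. Since $-A'/A=\sum_{j\ge1}p_jz^{j-1}$, Cauchy's estimate gives $|p_j-\tilde p_j|\le2e^2k^2\Delta$ for $j\le k$. ∎

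To prove part (b), let $s$ be the smaller of $k$ and the least integer with $s!\ge60k^2/\varepsilon$. If $\kappa=k$, then $s\le\kappa$. Otherwise $k\le1/\varepsilon<(2\kappa+2)^{\kappa+1}$, which gives $s=O(\kappa)$.

Put $\eta=\varepsilon/(90k^2s^2)$. Estimate each moment of order at most $s$ within $\eta/2$ by repeating Theorem 1(a), with the largest block size that fits in $W$ qubits. A total of $\operatorname{poly}(1/\varepsilon)$ copies makes all of these estimates correct with probability at least $2/3$. Each run uses at most $s$ copies and $O(m+sm^2/W)=O(\kappa m^2/W)$ Toffoli gates.

Output the moments of any state consistent with these estimates. If $s=k$, their errors are at most $\eta$. Otherwise, Lemma S3 bounds them by $\varepsilon$. ∎
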